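# Exact regret asymptotics for Gaussian process surrogates under the linear model of coregionalization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear model of coregionalization; Information consistency; Information gain; Mehler formula; Szegő limit theorem

**Abstract.** The information consistency of a multi-output Gaussian process surrogate is governed by a log-determinant known as the regret. For the linear model of coregionalization with radial basis function kernels and $N$ Gaussian inputs in $\mathbb R^d$, Barde (2024) bounded its expectation by $O((\ln N)^{d+1})$. We replace this bound by an asymptotic identity. If the loading vectors are linearly independent, the regret equals an explicit deterministic sum up to an additive error that vanishes polynomially in $N$. Redundant latent variables add $\kappa(\ln N)^{d/2}+O((\ln N)^{(d-1)/2})$, with an explicit $\kappa>0$. Inputs from the same simulation run may be arbitrarily dependent. We also prove matching upper and lower bounds for every input distribution, and a reduction to univariate regrets for every design.

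## 1. Introduction

A Gaussian process (GP) surrogate for an expensive simulator has to be trained on few runs, so the speed at which it learns matters. Barde (2024) builds such a surrogate from a linear model of coregionalization (LMC) with $M$ outputs, $V$ latent GPs and radial basis function (RBF) kernels. Proposition 1 of that paper bounds the regret $R$ on $N$ inputs by

$$\mathbb E[R]<MV\sum_h\ln\left(1+Vb_{v^*,m^*}^2\sigma_{m^*}^{-2}\lambda_{v^*,h}N\right).\tag{1}$$

Here $b_{v,m}$ are loadings, $\sigma_m^2$ are noise variances and $\lambda_{v,h}$ are kernel eigenvalues. We take $(v^*,m^*)$ to be the pair maximizing the right-hand side. For Gaussian inputs the bound is $O((\ln N)^{d+1})$.

Inequality (1) extends the univariate bound of Seeger et al. (2008), and related convexity bounds go back to Opper and Vivarelli (1999). For multivariate models, Chowdhury and Gopalan (2021) diagonalize the case of one shared kernel, and Li et al. (2022) bound the LMC output by output. Krause and Ong (2011) bound sums of kernels term by term. For a single RBF kernel on a cube, the worst-case order is now known to be $(\ln N)^{d+1}/(\ln\ln N)^d$ (Iwazaki, 2026; Janz et al., 2026). The closest result for random inputs is that of Jin et al. (2022). They recover the univariate eigenvalue sum up to a factor $1+o(1)$, assuming power-law eigenvalues and bounded eigenfunctions. Both assumptions fail for RBF kernels with Gaussian inputs.

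This paper determines the regret to additive accuracy. We sort the latent variables by increasing length scale and orthogonalize their loading vectors in that order. For Gaussian inputs and independent loadings, the resulting eigenvalue sum gives $R$ to within $O(N^{-\delta})$, although $R$ itself has order $(\ln N)^{d+1}$. To our knowledge this is new even for $M=V=1$, where it shows that the bound of Seeger et al. (2008) is exact up to $o(1)$. For dependent loadings we compute the leading term of the correction.

Several tools are borrowed. The Hermite eigensystem of the RBF kernel is due to Zhu et al. (1998). Normalizing by the regularized population covariance follows Jin et al. (2022), among others, and fractional powers of the kernel are used as in Fischer and Steinwart (2020). Traces involving negative powers of Gaussian operators are studied by Seshadreesan et al. (2018). The correction term is a Szegő-type limit in the tradition of Widom (1960) and Janssen and Zelditch (1983). The versions needed here are proved directly.

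Section 2 states the results, section 3 works through two examples and section 4 discusses their scope. The proofs are in appendix B.

## 2. Regret of the Gaussian process regression surrogate

### 2.1. Multivariate GP: setup and ordered loadings

Let $\mathbf B$ be an $M\times V$ loading matrix with non-zero columns $\mathbf B_v$. Each latent variable has a kernel $\exp(-\|x-x'\|^2/\ell^2)$ on $\mathbb R^d$, with its own length scale $\ell$. Given inputs $x_1,\dots,x_N$ and latent kernel matrices $\mathbf K_v^{\mathbf x,\mathbf x}$, the regret is

$$R=\ln\det\left(\mathbf I_{MN}+\boldsymbol\Sigma^{-2}\tilde{\mathbf K}^{\mathbf x,\mathbf x}\right),\qquad \tilde{\mathbf K}^{\mathbf x,\mathbf x}=\sum_v\mathbf B_v\mathbf B_v^T\otimes\mathbf K_v^{\mathbf x,\mathbf x},$$

where $\boldsymbol\Sigma^2=\operatorname{diag}(\sigma_m^2)\otimes\mathbf I_N$. This is twice the mutual information between the latent processes and the observations. All hyperparameters are fixed.

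Put $\mathbf c_v=\operatorname{diag}(\sigma_m^{-1})\mathbf B_v$. From now on $\ell_1<\dots<\ell_J$ are the *distinct* length scales and $K_j$ the corresponding kernels. Let $\mathbf A_j$ be the sum of $\mathbf c_v\mathbf c_v^T$ over the latent variables with length scale $\ell_j$. Then

$$R=\ln\det\Big(\mathbf I+\sum_j\mathbf A_j\otimes\mathbf K_j^{\mathbf x,\mathbf x}\Big).$$

Write $\mathbf A[U]$ for the compression of a matrix $\mathbf A$ to a subspace $U$. With $W_0=\{0\}$, define

$$W_j=\operatorname{range}(\mathbf A_1+\dots+\mathbf A_j),\quad U_j=W_j\cap W_{j-1}^\perp,\quad r_j=\dim U_j,\quad \mathbf G_j=\mathbf A_j[U_j].\tag{2}$$

We have $\sum_jr_j=\operatorname{rank}\mathbf B$. Each $\mathbf G_j$ is positive definite, since a vector of $U_j$ annihilated by $\mathbf A_j$ is orthogonal to $W_j$. Determinants on the zero space equal one. When all $V$ length scales differ, $\mathbf G_j$ is the squared distance from $\mathbf c_j$ to the span of $\mathbf c_1,\dots,\mathbf c_{j-1}$, and is absent if that distance is zero.

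Call the model *irredundant* if $\operatorname{rank}\mathbf A_j=r_j$ for all $j$, and *redundant* otherwise. It is irredundant whenever the columns of $\mathbf B$ are linearly independent, which is the generic case for $V\le M$. With distinct length scales and $V>M$, it is redundant.

Random inputs are assumed to come from independent *runs*, each containing at most $n$ inputs. Dependence within a run is unrestricted, and runs need not be identically distributed. Let $\nu$ be the average of the $N$ marginal distributions, and let $\lambda_{j,h}$ be the eigenvalues of $K_j$ on $L^2(\nu)$. Our replacement for the right-hand side of (1) is

$$F(t)=\sum_j\sum_h\ln\det\left(\mathbf I+t\lambda_{j,h}\mathbf G_j\right).\tag{3}$$

### 2.2. Theoretical properties of the expected regret

Let $a=\|\sum_j\mathbf A_j\|$ and $\eta=\ln(1+na)/(na)$. Let $b\ge1$ be the least number such that

$$\sum_{k\ge j}(\ell_k/\ell_j)^d\mathbf A_k[U_j]\preceq b\,\mathbf G_j\quad\text{for all }j.$$

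**Proposition 1.** *For every $\nu$ and every $N$,*

$$F(\eta N)\le\mathbb E[R]\le\min\Big\{F(bN),\ \sum_j\sum_h\ln\det(\mathbf I+N\lambda_{j,h}\mathbf A_j)\Big\}.$$

**Proof.** See appendix B.

The second entry of the minimum is the usual subadditive bound, and ensures that the upper bound never exceeds (1). The other two bounds identify $\mathbb E[R]$ with $F$ up to a rescaling of $N$ that depends on neither $N$ nor $\nu$.

Now let $\nu$ be Gaussian, with a covariance matrix $\boldsymbol\Gamma$ whose eigenvalues are $\gamma_1^2,\dots,\gamma_d^2>0$. Then $F$ is explicit, because

$$\lambda_{j,h}=\prod_{i=1}^d(1-e^{-\beta_{j,i}})e^{-\beta_{j,i}h_i}\quad(h\in\mathbb N_0^d),\qquad \beta_{j,i}=2\operatorname{arsinh}\frac{\ell_j}{\sqrt8\,\gamma_i}.\tag{4}$$

The correction term involves the spectral densities and a family of quadratic forms:

$$s_j(\omega)=(\sqrt\pi\,\ell_j)^de^{-\ell_j^2\|\omega\|^2/4},\qquad \mathbf S(\omega)=\sum_js_j(\omega)\mathbf A_j,\qquad q_j(x)=\sum_i\frac{\beta_{j,i}\,x_i^2}{2\gamma_i^2\sinh\beta_{j,i}}.$$

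The ellipsoids $\{q_j<1\}$ increase with $j$. Let $\mathcal V_j$ be their volumes, set $\mathcal V_0=0$, and define

$$\kappa=\sum_{j=1}^J\frac{\mathcal V_j-\mathcal V_{j-1}}{(2\pi)^d}\int_{\mathbb R^d}\ln\frac{\det\mathbf S(\omega)[U_j\oplus\dots\oplus U_J]}{\prod_{k\ge j}\det\left(s_k(\omega)\mathbf G_k\right)}\,d\omega.\tag{5}$$

The following is the main result.

**Proposition 2.** *Let $\nu$ be a fixed non-degenerate Gaussian distribution. There is $\delta>0$, depending only on $\boldsymbol\Gamma$ and the length scales, such that the following hold as $N\to\infty$ with $n\le N^\delta$.*

*(a) If the model is irredundant, then*

$$\mathbb E\,\big|R-F(N)\big|=O(N^{-\delta}).$$

*(b) If the model is redundant, then $0<\kappa<\infty$ and*

$$\mathbb E\,\big|R-F(N)-\kappa(\ln N)^{d/2}\big|=O\big((\ln N)^{(d-1)/2}\big).$$

**Proof.** See appendix B.

In particular, $\mathbb E[R]-F(N)$ tends to zero for irredundant models and to infinity for all others.

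**Corollary.** *In the setting of Proposition 2, put $L=\ln N$ and $\bar\beta_j=\prod_i\beta_{j,i}$. Then*

$$\mathbb E[R]=\frac{L^{d+1}}{(d+1)!}\sum_j\frac{r_j}{\bar\beta_j}+\frac{L^d}{d!}\sum_j\frac1{\bar\beta_j}\ln\det\left(\frac{\ell_j^d\,\mathbf G_j}{\sqrt{\det(2\boldsymbol\Gamma)}}\right)+O\big(L^{d-1}+L^{d/2}\big).$$

**Proof.** Let $f(u)=\ln(1+e^u)$. By (4), an eigenvalue $g$ of $\mathbf G_j$ contributes $\sum_hf\big(\Lambda-\sum_i\beta_{j,i}(h_i+\tfrac12)\big)$ to $F(N)$, where $\Lambda=L+\ln\big(g\ell_j^d/\sqrt{\det(2\boldsymbol\Gamma)}\big)$. Both $f''(u)$ and $f(u)-u_+$ lie in $[0,e^{-|u|}]$. The midpoint rule on unit cubes therefore replaces the sum by

$$\int_{\mathbb R_+^d}(\Lambda-\beta_j\cdot z)_+\,dz=\frac{\Lambda^{d+1}}{(d+1)!\,\bar\beta_j},$$

with an error of order $\int_{\mathbb R_+^d}e^{-|\Lambda-\beta_j\cdot z|}dz=O(L^{d-1})$. Expand $\Lambda^{d+1}$ and apply Proposition 2. ∎

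The same calculation gives (1) the leading coefficient $MV/((d+1)!\,\bar\beta_1)$. Since $\bar\beta_j\ge\bar\beta_1$, that bound is asymptotically too large by a factor of at least $MV/\operatorname{rank}\mathbf B\ge\max(M,V)$.

### 2.3. Arbitrary training designs

The inputs in Barde (2024) combine lagged simulator outputs with parameters from a bounded Sobol design, so they are not exactly Gaussian. The matrices $\mathbf G_j$ remain the relevant weights. Define

$$R^0=\sum_j\ln\det\left(\mathbf I+\mathbf G_j\otimes\mathbf K_j^{\mathbf x,\mathbf x}\right),$$

which is a sum of $\operatorname{rank}\mathbf B$ univariate regrets. Let $\Omega_\rho$ be the union of the balls of radius $\rho$ centred at the inputs.

**Proposition 3.** *There is $C$, depending only on the model, such that for every design and every $\rho>0$,*

$$0\le R-R^0\le C\left(\operatorname{vol}\Omega_\rho+Ne^{-\rho^2/C}\right).$$

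*If the model is irredundant, the factor $N$ may be replaced by $R^0$.*

**Proof.** See appendix B.

Taking $\rho^2=C\ln N$ gives $\mathbb E[R-R^0]=O((\ln N)^{d/2})$ for any fixed sub-Gaussian $\nu$, since then $\mathbb E\max_i\|x_i\|^d=O((\ln N)^{d/2})$. Proposition 2 shows that this order is attained.

On a bounded set, $R^0=O((\ln N)^{d+1})$ uniformly over designs (Srinivas et al., 2010; Janz et al., 2026). For irredundant models, the choice $\rho^2=C\ln(2+R^0)$ then gives, for every design in that set,

$$R=R^0+O\big((\ln\ln N)^{d/2}\big).$$

## 3. Applications

Both examples use Gaussian inputs and two length scales $\ell_1<\ell_2$.

### 3.1. Coupling two outputs

Let $\mathbf c_1=(1,0)^T$ and $\mathbf c_2=(z,1)^T$. Then $\mathbf G_1=\mathbf G_2=1$ for every $z$. Adding the smoother latent variable to the rougher output, with any fixed weight, therefore changes $\mathbb E[R]$ by only $O(N^{-\delta})$.

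The opposite coupling, $\mathbf c_1=(1,z)^T$ and $\mathbf c_2=(0,1)^T$, has $\mathbf G_1=1+z^2=1/\mathbf G_2$. By the Corollary it raises $\mathbb E[R]$, relative to $z=0$, by

$$\big(\bar\beta_1^{-1}-\bar\beta_2^{-1}+o(1)\big)\ln(1+z^2)\,\frac{(\ln N)^d}{d!}.$$

### 3.2. Two length scales for one output

Let $M=1$ and $V=2$, which is a redundant model. Subadditivity charges the second latent variable an amount of order $(\ln N)^{d+1}$. Its actual cost is asymptotic to $\kappa(\ln N)^{d/2}$, with

$$\kappa=\frac{\mathcal V_1}{(2\pi)^d}\int\ln\left(1+\frac{c_2^2\ell_2^d}{c_1^2\ell_1^d}\,e^{-(\ell_2^2-\ell_1^2)\|\omega\|^2/4}\right)d\omega.$$

## 4. Conclusion

The LMC pays one univariate regret for each dimension spanned by its loadings, at the shortest length scale that reaches that dimension. For Gaussian inputs this description is exact up to a vanishing error precisely when the model is irredundant.

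The results have limits. Proposition 2 requires a Gaussian input distribution, and other designs are covered only by Propositions 1 and 3. The exponent $\delta$ is not optimized and deteriorates as two length scales approach each other, so the asymptotic regime may require very large $N$. Like (1), the results concern the exact GP with fixed hyperparameters. Estimated hyperparameters, the variational approximation and the next term in Proposition 2(b) are left for further work.

## Appendix A. Summary of notation

| Symbol | Definition |
|---|---|
| $N$, $n$, $L$ | Number of inputs, maximal run length, $\ln N$ |
| $\mathbf A_j$ | Noise-scaled coregionalization matrix at length scale $\ell_j$ |
| $U_j$, $\mathbf G_j$ | New output directions at $\ell_j$, and compression of $\mathbf A_j$ to them |
| $\mathcal H_j$, $\lVert\cdot\rVert_j$ | Reproducing kernel Hilbert space of $K_j$, and its norm |
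| $\mathcal K_j$ | Integral operator of $K_j$ on $L^2(\mu)$ |
| $C$ | A constant depending only on the model and, in the Gaussian case, on $\boldsymbol\Gamma$ |

## Appendix B. Proofs for the LMC regret

All $\mathbf A_j$ vanish on $W_J^\perp$, so we may assume $W_J=\mathbb R^M$. For a finite measure $\mu$ on $\mathbb R^d$, the operators $\mathcal K_j$ are positive and trace class. Using Fredholm determinants, set

$$\Phi(\mu)=\ln\det\Big(I+\sum_j\mathbf A_j\otimes\mathcal K_j\Big),\qquad\Phi^0(\mu)=\sum_j\ln\det(I+\mathbf G_j\otimes\mathcal K_j).$$

For $\mu=\sum_i\delta_{x_i}$ these equal $R$ and $R^0$. Also $\Phi^0(t\nu)=F(t)$.

We use Sylvester's identity, the monotonicity and subadditivity of $X\mapsto\ln\det(I+X)$ on positive operators, and

$$\ln\det(Z+X)-\ln\det Z=\ln\det(I+Z^{-1/2}XZ^{-1/2})\le\operatorname{tr}(Z^{-1}X),\tag{6}$$

valid when $Z-I$ and $X$ are positive and trace class.

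With $\hat f(\omega)=\int f(x)e^{-\mathrm i\omega\cdot x}dx$, the norm of $\mathcal H_j$ is $\|f\|_j^2=(2\pi)^{-d}\int|\hat f|^2/s_j$ (Wendland, 2004, theorem 10.12). For $k\ge j$ we have $s_k\le(\ell_k/\ell_j)^ds_j$, and hence

$$\mathcal K_k\preceq(\ell_k/\ell_j)^d\mathcal K_j,\qquad\|f\|_j^2\le(\ell_k/\ell_j)^d\|f\|_k^2.\tag{7}$$

The first lemma separates the length scales.

**Lemma 1.** *For every finite $\mu$, we have $\Phi^0(\mu)\le\Phi(\mu)\le\Phi^0(b\mu)$ and*

$$\Phi(\mu)-\Phi^0(\mu)\le C\sum_{j<k}\operatorname{tr}\left[(I+\mathcal K_j)^{-1}\mathcal Q_k\right],\tag{8}$$

*where $\mathcal Q_k=\mathcal K_k$. If the model is irredundant, (8) also holds with $\mathcal Q_k=\mathcal K_k(I+\mathcal K_k)^{-1}$.*

**Proof.** Eliminate the blocks $U_j\otimes L^2(\mu)$ in the order $j=J,\dots,1$. This gives $\Phi(\mu)=\sum_j\ln\det Z_j$, where the Schur complement $Z_j$ acts on $U_j\otimes L^2(\mu)$ and satisfies

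$$\langle f,Z_jf\rangle=\min_{g\in W_j^\perp\otimes L^2(\mu)}\Big\langle f+g,\Big(I+\sum_k\mathbf A_k\otimes\mathcal K_k\Big)(f+g)\Big\rangle.$$

For $k<j$ the matrix $\mathbf A_k$ annihilates $f$ and $g$, and $\mathbf A_j$ annihilates $g$. Thus $Z_j=I+\mathbf G_j\otimes\mathcal K_j+\Xi_j$, with

$$\langle f,\Xi_jf\rangle=\min_g\Big\{\|g\|^2+\sum_{k>j}\big\|(\mathbf A_k^{1/2}\otimes\mathcal K_k^{1/2})(f+g)\big\|^2\Big\}\ge0.$$

This proves $\Phi\ge\Phi^0$. Taking $g=0$ gives $\Xi_j\preceq\sum_{k>j}\mathbf A_k[U_j]\otimes\mathcal K_k$. By (7), $Z_j\preceq I+b\,\mathbf G_j\otimes\mathcal K_j$, so $\Phi(\mu)\le\Phi^0(b\mu)$. The same choice gives

$$\Xi_j\preceq C\sum_{k>j}\mathbf I\otimes\mathcal Q_k\tag{9}$$

with $\mathcal Q_k=\mathcal K_k$.

Now suppose the model is irredundant and put $\mathcal Q_k=\mathcal K_k(I+\mathcal K_k)^{-1}$. The map $z\mapsto(\mathbf A_k^{1/2}z)_{k>j}$ from $W_j^\perp$ to $\bigoplus_{k>j}\operatorname{range}\mathbf A_k$ is injective. Both spaces have dimension $\sum_{k>j}r_k$, so it is invertible. We may therefore choose $g$ with

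$$(\mathbf A_k^{1/2}\otimes I)g=-(\mathbf A_k^{1/2}\otimes\mathcal Q_k)f\quad\text{for all }k>j.$$

Then $\|g\|^2\le C\sum_{k>j}\langle f,(\mathbf I\otimes\mathcal Q_k^2)f\rangle$, and the $k$th term in the minimum is $\langle f,(\mathbf A_k\otimes\mathcal K_k(I-\mathcal Q_k)^2)f\rangle$. Both $\mathcal Q_k^2$ and $\mathcal K_k(I-\mathcal Q_k)^2$ are at most $\mathcal Q_k$, so (9) holds again.

In either case (8) follows from (6), (9) and $(I+\mathbf G_j\otimes\mathcal K_j)^{-1}\preceq C\,\mathbf I\otimes(I+\mathcal K_j)^{-1}$. ∎

To handle random inputs, let $\mathcal H=\bigoplus_j\mathcal H_j^M$. Define $\Psi_x:\mathcal H\to\mathbb R^M$ by $\Psi_xw=\sum_j\mathbf A_j^{1/2}w_j(x)$, and put $X(x)=\Psi_x^*\Psi_x$. Since $\Psi_x\Psi_{x'}^*=\sum_j\mathbf A_jK_j(x,x')$, we have $\|X(x)\|=a$ and $\Phi(\mu)=\ln\det(I+\int X\,d\mu)$. Set

$$\mathcal C=N\int X\,d\nu,\qquad\tau(x)=\operatorname{tr}\left[(I+\mathcal C)^{-1}X(x)\right],\qquad\varepsilon=nN\int\tau^2\,d\nu.$$

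**Lemma 2.** *We have $\Phi(\eta N\nu)\le\mathbb E[R]\le\Phi(N\nu)$ and*

$$\mathbb E\,|R-\Phi(N\nu)|\le\sqrt\varepsilon+\big(1+\ln(1+aN)\big)\varepsilon.\tag{10}$$

**Proof.** Let $X_s$ be the sum of $X(x_i)$ over run $s$. These operators are independent, with $\|X_s\|\le na$ and $\sum_s\mathbb EX_s=\mathcal C$. Moreover $R=\ln\det(I+\sum_sX_s)$.

Fix $Z$ as in (6). The eigenvalues of $Z^{-1/2}X_sZ^{-1/2}$ lie in $[0,na]$, where $\ln(1+u)\ge\eta u$. Therefore

$$\mathbb E\ln\det(Z+X_s)\ge\ln\det Z+\eta\operatorname{tr}(Z^{-1}\mathbb EX_s)\ge\ln\det(Z+\eta\,\mathbb EX_s).$$

Conditioning on the other runs, replace each $X_s$ in turn by $\eta\,\mathbb EX_s$. This proves the lower bound.

Next put $Y_s=(I+\mathcal C)^{-1/2}X_s(I+\mathcal C)^{-1/2}$ and $\Delta=\sum_s(Y_s-\mathbb EY_s)$. Then

$$R-\Phi(N\nu)=\ln\det(I+\Delta),\qquad I+\Delta\succeq(I+\mathcal C)^{-1}\succeq(1+aN)^{-1}I.$$

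Whenever $1+u\ge(1+aN)^{-1}$,

$$0\le u-\ln(1+u)=u^2\int_0^1\frac{t\,dt}{1+tu}\le\big(1+\ln(1+aN)\big)u^2.$$

Summing over the eigenvalues of $\Delta$ gives

$$0\le\operatorname{tr}\Delta-\big(R-\Phi(N\nu)\big)\le\big(1+\ln(1+aN)\big)\operatorname{tr}(\Delta^2).$$

As $\mathbb E\operatorname{tr}\Delta=0$, the upper bound on $\mathbb E[R]$ follows. By independence and $Y_s\succeq0$, both $\mathbb E(\operatorname{tr}\Delta)^2$ and $\mathbb E\operatorname{tr}(\Delta^2)$ are at most $\sum_s\mathbb E(\operatorname{tr}Y_s)^2$. The Cauchy–Schwarz inequality within each run bounds this by $n\sum_i\mathbb E\,\tau(x_i)^2=\varepsilon$, which proves (10). ∎

In the next two lemmas $\nu$ is Gaussian with density $p$. After a translation and a rotation it is the product of the laws $\mathcal N(0,\gamma_i^2)$.

Let $u_h^\alpha$ be the normalized Hermite eigenfunction of $\frac12(-\alpha^{-1}\partial^2+\alpha x^2)$ on $L^2(\mathbb R)$ with eigenvalue $h+\frac12$. Mehler's formula states that, for $t>0$,

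$$\sum_{h\ge0}e^{-t(h+\frac12)}u_h^\alpha(x)u_h^\alpha(y)=\sqrt{\frac{\alpha}{2\pi\sinh t}}\exp\left(-\frac\alpha4\Big[(x+y)^2\tanh\tfrac t2+(x-y)^2\coth\tfrac t2\Big]\right).\tag{11}$$

Consider one coordinate and one length scale, so that $\ell^2=8\gamma^2\sinh^2(\beta/2)$. We denote Fourier multipliers by their symbols. Each of the following kernels equals $2\sinh(\beta/2)$ times (11) with $t=\beta$, because the exponents agree and both sides have trace one.

- The operator $\sqrt p\,s\sqrt p$ has kernel $\sqrt{p(x)}K(x,y)\sqrt{p(y)}$. Here $\alpha=\coth(\beta/2)/(2\gamma^2)$.
- The operator $\sqrt s\,p\sqrt s$ has kernel $K(x,y)$ times the $\mathcal N(0,\gamma^2+\ell^2/8)$ density at $(x+y)/2$, since $\sqrt s$ is convolution with $(4/\pi\ell^2)^{1/4}e^{-2x^2/\ell^2}$. Here $\alpha=1/(\gamma^2\sinh\beta)$.

Take tensor products over the coordinates. The first identity gives (4), with eigenfunctions $\psi_{j,h}$ equal to products of Hermite functions divided by $\sqrt p$. The functions $\lambda_{j,h}^{1/2}\psi_{j,h}$ form an orthonormal basis of $\mathcal H_j$. The second identity gives

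$$\sqrt{s_j}\,p\sqrt{s_j}=\frac{\ell_j^d}{\sqrt{\det(2\boldsymbol\Gamma)}}\,e^{-H_j},\qquad H_j=-\frac12\sum_i\beta_{j,i}\gamma_i^2\sinh(\beta_{j,i})\,\partial_i^2+q_j(x).\tag{12}$$

**Lemma 3.** *Let $\nu$ be Gaussian and $\mu=N\nu$. There is $\delta_1>0$, depending only on $\boldsymbol\Gamma$ and the length scales, such that*

$$N\int\tau^2d\nu\le CN^{-\delta_1},\qquad\operatorname{tr}\left[(I+\mathcal K_j)^{-1}\mathcal K_k(I+\mathcal K_k)^{-1}\right]\le CN^{-\delta_1}\quad(j<k).$$

**Proof.** Put $T_\theta(\beta)=\tanh(\theta\beta/2)/\tanh(\beta/2)$. Both estimates rest on the fact that

$$T_{1/2}(\beta)=\tfrac12\left(1+\tanh^2(\beta/4)\right)\tag{13}$$

exceeds $\frac12$ and is strictly increasing in $\beta$. We also use $u/(1+u)\le u^\theta$ for $u>0$ and $0<\theta<1$.

*First estimate.* For an orthonormal basis $(e_m)$ of $\mathbb R^M$,

$$\tau(x)=\sum_m\sup_{w\ne0}\frac{(e_m^T\Psi_xw)^2}{\langle w,(I+\mathcal C)w\rangle}.$$

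The function $f(x)=e_m^T\Psi_xw$ satisfies $\|f\|_1^2\le C\|w\|^2$ by (7), and $N\int f^2d\nu\le\langle w,\mathcal Cw\rangle$. Hence

$$\tau(x)\le C\sup_{0\ne f\in\mathcal H_1}\frac{f(x)^2}{\|f\|_1^2+N\int f^2d\nu}=C\sum_h\frac{\lambda_{1,h}\psi_{1,h}(x)^2}{1+N\lambda_{1,h}}\le CN^{\theta-1}\sum_h\lambda_{1,h}^\theta\psi_{1,h}(x)^2.$$

By (11), the last sum is a constant multiple of

$$\prod_i\exp\left(\frac{(1-T_\theta(\beta_{1,i}))\,x_i^2}{2\gamma_i^2}\right).$$

Its square is $\nu$-integrable if $T_\theta(\beta_{1,i})>\frac12$ for every $i$. By (13) and continuity, this holds for some $\theta<\frac12$. Then $N\int\tau^2d\nu\le CN^{2\theta-1}$.

*Second estimate.* Using also $1/(1+u)\le u^{-1/2}$, the trace is at most

$$N^{\theta-1/2}\sum_{h,h'}\lambda_{j,h}^{-1/2}\lambda_{k,h'}^\theta\langle\psi_{j,h},\psi_{k,h'}\rangle_{L^2(\nu)}^2.$$

It suffices to show that this sum is finite for some $\theta<\frac12$. It factorizes over the coordinates. Fix one coordinate, with parameters $\beta<\beta'$ and Hermite scales $\alpha,\alpha'$ for the indices $j,k$. Its factor is a constant times $\mathcal G(e^{\beta/2})$, where

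$$\mathcal G(z)=\sum_{h,h'}z^he^{-\theta\beta'h'}\langle u_h^\alpha,u_{h'}^{\alpha'}\rangle^2.$$

Put $y=\tanh(\theta\beta'/2)$ and $\zeta=\alpha'/\alpha=\tanh(\beta/2)/\tanh(\beta'/2)$, both in $(0,1)$. For $0<z<1$, integrating the product of two kernels (11) gives

$$\mathcal G(z)=\frac{2}{1+e^{-\theta\beta'}}\Big[1-z+\zeta y(1+z)\Big]^{-1/2}\Big[1-z+\zeta^{-1}y(1+z)\Big]^{-1/2}.$$

Both $\zeta y$ and $\zeta^{-1}y$ lie in $[\zeta y,(\zeta y)^{-1}]$, so neither bracket vanishes in the disc $|z|<(1+\zeta y)/(1-\zeta y)$. The right-hand side is analytic there, and its Taylor series $\mathcal G$ converges there.

This disc contains $e^{\beta/2}$ exactly when $\tanh(\beta/4)<\zeta y$, that is, when $T_{1/2}(\beta)<T_\theta(\beta')$. By (13) and continuity, a single $\theta<\frac12$ achieves this for all coordinates and all $j<k$. ∎

The last lemma computes the cost of redundancy.

**Lemma 4.** *If $\nu$ is Gaussian, then $\kappa$ is finite and*

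$$\Phi(N\nu)=F(N)+\kappa L^{d/2}+O(L^{(d-1)/2}).$$

*If the model is redundant, then $\kappa>0$.*

**Proof.** Assume $L\ge1$.

*Step 1: factorization.* Let $\mathbf S^0(\omega)=\bigoplus_js_j(\omega)\mathbf G_j$ and define $\mathcal E(\omega)$ by

$$\mathbf I+\mathcal E=(\mathbf S^0)^{-1/2}\,\mathbf S\,(\mathbf S^0)^{-1/2}.$$

The $(j,j')$ block of the right-hand side is a sum, over $k\ge\max(j,j')$, of constant matrices times $s_k/\sqrt{s_js_{j'}}$. The terms with $k=j=j'$ make up the identity, and every other term is a decaying Gaussian in $\omega$. Since $\mathbf I+\mathcal E(\omega)$ is positive definite and tends to $\mathbf I$ at infinity, it is bounded below by $c_0\mathbf I$ for some $c_0\in(0,1]$.

On $L^2(\mathbb R^d;\mathbb R^M)$ consider the Hilbert–Schmidt operator $Y=(\mathbf S^0)^{1/2}\sqrt{Np}$. Then $\Phi(N\nu)=\ln\det(I+Y^*(I+\mathcal E)Y)$ and $F(N)=\ln\det(I+Y^*Y)$. Put $Q=YY^*$ and $\Theta=(Q(I+Q)^{-1})^{1/2}$. Because $I+(I+\mathcal E)Q=(I+\mathcal E\Theta^2)(I+Q)$, Sylvester's identity gives

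$$\Phi(N\nu)-F(N)=\ln\det(I+\Theta\mathcal E\Theta)=\int_0^1\operatorname{tr}\left[\mathcal EZ_t(\Theta)\right]dt,\tag{14}$$

where $Z_t(B)=B(I+tB\mathcal EB)^{-1}B$. For $0\preceq B\preceq I$ and $0\le t\le1$, the inverse has norm at most $1/c_0$.

*Step 2: localization.* Write $\varphi_y=\varphi(\cdot-y)$. Let $P_y$ be the orthogonal projection of $\mathbb R^M$ onto the sum of those $U_j$ with $q_j(y)<L$. We claim that

$$\|(\Theta-P_y)\varphi_y\|\le CD(y),\qquad D(y)=\sum_j\Big(1+\big|\sqrt{q_j(y)}-\sqrt L\big|\Big)^{-d-1},\tag{15}$$

uniformly for $\varphi$ in any fixed bounded subset of the Schwartz space, on which $C$ may depend.

By (12), along an eigenvector of $\mathbf G_j$ the operator $\Theta$ acts as $f(H_j-L)$, where $f(u)=(1+e^u/g)^{-1/2}$ and $g>0$ is a constant. We have $|f(u)-1_{u<0}|\le Ce^{-|u|/2}$. For $\xi\ne0$, treating the cases $|u-\xi|\ge|\xi|/2$ and $|u-\xi|<|\xi|/2$ separately gives

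$$|f(u)-1_{\xi<0}|\le C\,\frac{1+|u-\xi|^{d+1}}{|\xi|^{d+1}}.$$

Take $\xi=q_j(y)-L$. The identity $(H_j-q_j(y))\varphi_y=\big((H_j+\nabla q_j(y)\cdot x)\varphi\big)_y$ implies $\|(H_j-q_j(y))^{d+1}\varphi_y\|\le C(1+\|y\|)^{d+1}$. The spectral theorem and the bound $1+\|y\|\le C(\sqrt{q_j(y)}+\sqrt L)$ now yield

$$\big\|\big(f(H_j-L)-1_{\xi<0}\big)\varphi_y\big\|\le C\left(\frac{1+\|y\|}{|q_j(y)-L|}\right)^{d+1}\le\frac{C}{|\sqrt{q_j(y)}-\sqrt L|^{d+1}}.$$

The left-hand side is also at most $\|\varphi\|$, so (15) follows.

Integrating each term of $D$ in the radial variable $\rho=\sqrt{q_j(y)}$, and using $\rho\le\sqrt L\,(1+|\rho-\sqrt L|)$, gives

$$\int D(y)\,dy\le CL^{(d-1)/2}.\tag{16}$$

*Step 3: the trace.* Choose a centred Gaussian function $\phi$ whose transform decays slowly enough that $\mathcal E'=\hat\phi^{-2}\mathcal E$ is bounded. The multiplier $\hat\phi^2$ has kernel $\int\phi_y(x)\phi_y(x')\,dy$, and $Z_t(\Theta)$ is trace class. Hence

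$$\operatorname{tr}\left[\mathcal EZ_t(\Theta)\right]=\sum_m\int\big\langle\phi_ye_m,\ \mathcal E'Z_t(\Theta)\,\phi_ye_m\big\rangle\,dy.\tag{17}$$

Fix $y$ and $m$, and put $P=P_y$, $\Delta=\Theta-P$, $\varphi=\phi_ye_m$ and $\psi=(I+tP\mathcal EP)^{-1}P\varphi$. The resolvent identity gives

$$\big(Z_t(\Theta)-Z_t(P)\big)\varphi=\Theta(I+t\Theta\mathcal E\Theta)^{-1}\big[\Delta\varphi-t\Theta\mathcal E\Delta\psi-t\Delta\mathcal EP\psi\big]+\Delta\psi.$$

The projection $P$ takes finitely many values. The symbols $\mathcal E$ and $(\mathbf I+tP\mathcal EP)^{-1}$ have bounded derivatives of every order, uniformly in $t$. So $\varphi$, $\psi$ and $\mathcal EP\psi$ are translates by $y$ of functions in one bounded subset of the Schwartz space. By (15), the last display has norm at most $CD(y)$. By (16), replacing $Z_t(\Theta)$ with $Z_t(P_y)$ in (17) costs $O(L^{(d-1)/2})$, uniformly in $t$.

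The operator $\mathcal E'Z_t(P_y)$ is a Fourier multiplier. By Plancherel's theorem, the new integrand, summed over $m$, equals

$$(2\pi)^{-d}\int\operatorname{tr}\left[P_y\mathcal E(\omega)P_y\big(\mathbf I+tP_y\mathcal E(\omega)P_y\big)^{-1}\right]d\omega.$$

Integrating over $t$ in (14) gives

$$\Phi(N\nu)-F(N)=(2\pi)^{-d}\iint\ln\det\big(\mathbf I+P_y\mathcal E(\omega)P_y\big)\,d\omega\,dy+O(L^{(d-1)/2}).$$

The $\omega$-integral converges by step 1. We have $P_y=0$ outside $\{q_J<L\}$. The set of $y$ for which $j$ is the least index with $q_j(y)<L$ has volume $(\mathcal V_j-\mathcal V_{j-1})L^{d/2}$. On that set $P_y$ projects onto $U_j\oplus\dots\oplus U_J$. Since $\mathbf S^0$ is block diagonal, the determinant is then the $j$th ratio in (5). This proves the expansion.

*Step 4: positivity.* Write $\mathbf A_k=\mathbf C_k\mathbf C_k^T$, where $\mathbf C_k$ has linearly independent columns. By the Cauchy–Binet formula, $\det\mathbf S[U_j\oplus\dots\oplus U_J]$ is a polynomial in $s_j,\dots,s_J$ with non-negative coefficients. The minors that use exactly $r_k$ columns of each $\mathbf C_k$ are block triangular. A second application of Cauchy–Binet shows that the coefficient of $\prod_{k\ge j}s_k^{r_k}$ is $\prod_{k\ge j}\det\mathbf G_k$. Every ratio in (5) is therefore at least one.

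If the model is redundant, some $\mathbf C_k$ has more than $r_k$ columns. Extend them to a basis of $\mathbb R^M$ using columns of the other matrices. For $j=1$ this produces a different monomial with a positive coefficient. The first ratio then exceeds one for every $\omega$, so $\kappa>0$. ∎

The propositions now follow.

**Proof of Proposition 1.** Lemmas 1 and 2 give

$$F(\eta N)\le\Phi(\eta N\nu)\le\mathbb E[R]\le\Phi(N\nu)\le F(bN).$$

The other upper bound follows from subadditivity applied to $\Phi(N\nu)$. ∎

**Proof of Proposition 2.** Take $\delta=\delta_1/3$. For $n\le N^\delta$, Lemma 3 gives $\varepsilon\le CN^{-2\delta}$, so (10) gives $\mathbb E|R-\Phi(N\nu)|=O(N^{-\delta})$. If the model is irredundant, (8) and Lemma 3 give $0\le\Phi(N\nu)-F(N)\le CN^{-\delta_1}$, which proves (a). Lemma 4 gives (b). ∎

**Proof of Proposition 3.** Let $\mu=\sum_i\delta_{x_i}$. By Lemma 1 it suffices to bound the trace in (8) for fixed $j<k$.

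Let $\iota:\mathcal H_k\to L^2(\mu)$ be restriction, so that $\mathcal K_k=\iota\iota^*$. Choose an orthonormal basis $(f_h)$ of $\mathcal H_k$ that diagonalizes $\iota^*\iota$. Either choice of $\mathcal Q_k$ has the form $\sum_hw_h\,f_h\otimes f_h$ with $0<w_h\le1$. The ridge regression identity states that

$$\langle f,(I+\mathcal K_j)^{-1}f\rangle=\min_{g\in\mathcal H_j}\Big\{\|g\|_j^2+\int(f-g)^2d\mu\Big\}.$$

Let $\chi$ be the indicator of $\Omega_\rho$ convolved with the $\mathcal N(0,t\mathbf I_d)$ density, where $t=\ell_j^2\ell_k^2/(4(\ell_k^2-\ell_j^2))$. Taking $f=f_h$ and $g=\chi f_h$ gives

$$\operatorname{tr}\left[(I+\mathcal K_j)^{-1}\mathcal Q_k\right]\le\sum_h\|\chi f_h\|_j^2+\max_i\,(1-\chi(x_i))^2\operatorname{tr}\mathcal Q_k.\tag{18}$$

Bessel's inequality in $\mathcal H_k$ gives

$$\sum_h\big|\widehat{\chi f_h}(\omega)\big|^2\le(2\pi)^{-d}\int|\hat\chi(\xi)|^2s_k(\omega-\xi)\,d\xi.$$

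Completing the square gives $\int s_k(\omega-\xi)/s_j(\omega)\,d\omega=Ce^{t\|\xi\|^2}$. Hence, by Plancherel's theorem,

$$\sum_h\|\chi f_h\|_j^2\le C\int|\hat\chi(\xi)|^2e^{t\|\xi\|^2}d\xi=C\int\big|\widehat{1_{\Omega_\rho}}(\xi)\big|^2d\xi\le C\operatorname{vol}\Omega_\rho.$$

This also confirms that $\chi f_h\in\mathcal H_j$.

For the second term of (18), the Gaussian tail bound gives $0\le1-\chi(x_i)\le Ce^{-\rho^2/C}$. In general $\operatorname{tr}\mathcal Q_k=\operatorname{tr}\mathcal K_k=N$. In the irredundant case $r_k=\operatorname{rank}\mathbf A_k\ge1$, and the second choice of $\mathcal Q_k$ satisfies $\operatorname{tr}\mathcal Q_k\le\ln\det(I+\mathcal K_k)\le CR^0$. ∎

## References

Barde, S., 2024. Bayesian estimation of large-scale simulation models with Gaussian process regression surrogates. Comput. Stat. Data Anal. 196, 107972.

Chowdhury, S.R., Gopalan, A., 2021. No-regret algorithms for multi-task Bayesian optimization. In: AISTATS. arXiv:2008.08885.

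Fischer, S., Steinwart, I., 2020. Sobolev norm learning rates for regularized least-squares algorithms. J. Mach. Learn. Res. 21.

Iwazaki, S., 2026. Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. In: ICML. arXiv:2602.17940.

Janssen, A.J.E.M., Zelditch, S., 1983. Szegő limit theorems for the harmonic oscillator. Trans. Am. Math. Soc. 280, 563–587.

Janz, D., Akhavan, A., Tsybakov, A.B., 2026. Maximum effective dimension and information gain. arXiv:2608.24450.

Jin, H., Banerjee, P.K., Montúfar, G., 2022. Learning curves for Gaussian process regression with power-law priors and targets. In: ICLR. arXiv:2110.12231.

Krause, A., Ong, C.S., 2011. Contextual Gaussian process bandit optimization. Adv. Neural Inf. Process. Syst. 24.

Li, C.-Y., Rakitsch, B., Zimmer, C., 2022. Safe active learning for multi-output Gaussian processes. In: AISTATS. arXiv:2203.14849.

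Opper, M., Vivarelli, F., 1999. General bounds on Bayes errors for regression with Gaussian processes. Adv. Neural Inf. Process. Syst. 11, 302–308.

Seeger, M.W., Kakade, S.M., Foster, D.P., 2008. Information consistency of nonparametric Gaussian process methods. IEEE Trans. Inf. Theory 54, 2376–2382.

Seshadreesan, K.P., Lami, L., Wilde, M.M., 2018. Rényi relative entropies of quantum Gaussian states. J. Math. Phys. 59. arXiv:1706.09885.

Srinivas, N., Krause, A., Kakade, S.M., Seeger, M., 2010. Gaussian process optimization in the bandit setting: no regret and experimental design. In: ICML.

Wendland, H., 2004. Scattered Data Approximation. Cambridge University Press.

Widom, H., 1960. A theorem on translation kernels in n dimensions. Trans. Am. Math. Soc. 94, 170–180.

Zhu, H., Williams, C.K.I., Rohwer, R., Morciniec, M., 1998. Gaussian regression and optimal finite dimensional linear models. In: Neural Networks and Machine Learning. Springer.
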